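# Closedness and Zero Duality Gap over Closed Convex Sets Have Borel Criteria Only in Low Dimensions

Claude

*Autonomous unpublished manuscript*

*The closed convex cones in $R^n$ over which consistent dual programs always have equal values form a Borel class for $n\le4$, and a complete coanalytic class for $n\ge5$. For closed convex sets the threshold is $n=4$. Thresholds are also found for the closedness of a linear image and, in the case of sets, for having only the four duality states of linear programming. From these dimensions on, no Borel or analytic condition is both necessary and sufficient. A transfinite criterion for closedness is given, with applications of the results to constraint qualifications and to approximation and moment problems.*

## INTRODUCTION

For $K\subset R^n$ put $K^*=\{y:(y,x)\ge0\text{ on }K\}$ and $K^*_{-1}=\{y:(y,x)\ge-1\text{ on }K\}$. Let $K$ be closed and convex, with $0\in K$. Ben-Israel, Charnes and Kortanek [3] showed that the pair

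$$\text{(I)}\qquad \sup\,(c,x)\quad\text{s.t.}\quad Ax=b,\quad x\in K,$$

$$\text{(II)}\qquad \inf\,\{(b,y)+\eta\}\quad\text{s.t.}\quad A^Ty-c\in\eta K^*_{-1},\quad\eta\ge0,$$

is always in one of 11 duality states. States 1, 4, 8 and 10 are those of linear programming, and they observed that no others occur if $K$ is bounded or polyhedral. It is natural to ask for necessary and sufficient conditions for the following properties.

- **(L)** Only states 1, 4, 8 and 10 occur over $K$.
- **(G)** For all $A,b,c$, problems (I) and (II) over $K$ have equal values whenever both are consistent.
- **(C)** The image $A(K)$ is closed, so that Farkas' lemma for $(K,A)$ needs no limits.

For cones, (L) means polyhedrality, by a theorem of Mirkil [13] and Klee [10]. Property (G) for cones was studied by Shapiro and Nemirovski [18], and a conjectured description by faces was disproved by Zălinescu [19]; see also [12]. For (C) there are classical sufficient conditions [15, Section 9], and Pataki's conditions [14] are exact for the duals of nice cones. The general exact conditions of Auslender [1] and of Liu and Pataki [11] quantify over all sequences, or all systems of vectors, of a certain kind.

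We show that such a quantifier cannot be removed. Call a condition *Borel* if it is obtained from the distance function of $K$ and from $A$ by countably many limits and logical operations. Call it *analytic* if it asserts the existence of a certificate, such as a vector, a sequence or a continuous function, whose verification is Borel. For closed convex sets, (L) and (C) are not analytic when $n\ge3$, and (G) is not analytic when $n\ge4$. For cones, (C) is not analytic when $n\ge4$, and (G) when $n\ge5$. In all lower dimensions these properties are Borel (Theorem 4). There is even one set $K\subset R^4$ for which the matrices satisfying (C) do not form a Borel set (Theorem 2). Theorem 5 gives a transfinite criterion for (C), one of whose countable stages absorbs any given analytic sufficient condition.

These results do not exclude criteria that quantify over all points of $K$, or criteria for special classes such as semialgebraic sets.

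Ruling out characterizations by descriptive set theory is a well-known method. Our model is the Kaufman–Solovay theorem on sets of uniqueness and the accompanying rank theory [9]; see [7] for non-Borel sets of norm-attaining functionals in Banach spaces. The construction in Section 1 exploits the irregular boundary values of convex functions on nonpolyhedral domains, which are classical [5]. That $\sigma$-compact convex sets arise as linear images of closed convex sets is not claimed as new. Section 2 treats the low dimensions, Section 3 contains the main theorems, and Section 4 gives applications.

## NOTATIONS AND DEFINITIONS

$\mathcal K_n$ is the space of closed convex sets in $R^n$ containing $0$, with pointwise convergence of distance functions. It is compact and metrizable, and the cones form a closed subset. The number $m$ of rows of $A$ is arbitrary.

$U_n$ is the closed unit ball, $e$ the last unit vector of $R^n$, and $P:R^n\to R^{n-1}$ the map deleting the last coordinate. $\pi_Q$ is the nearest point map of a closed convex set $Q$. We write $r(K)$ for the recession cone, and

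$$B(K)=\bigcup_{\eta\ge0}\eta K^*_{-1}=\{z:\inf_{x\in K}(z,x)>-\infty\},\qquad cl\,B(K)=r(K)^*.$$

As in [3], $C(K)=\{(\lambda x,\lambda):\lambda\ge0,\ x\in K\}$. Its closure is denoted by $\hat K$.

DEFINITIONS.

(i) Problem (I) is CONS (consistent) if $b\in A(K)$, and SINC (strongly inconsistent) if $b\notin cl\,A(K)$. Problem (II) is CONS if $c\in\operatorname{range}A^T-B(K)$, and SINC if $c$ is outside the closure of this set. States 1, 4, 8 and 10 are those in which each problem is CONS or SINC.

(ii) $s(I)$ and $i(II)$ are the optimal values, with $i(II)=\infty$ if (II) is not CONS. There is a *gap* if both problems are CONS and $s(I)<i(II)$.

(iii) A subset of a Polish space $X$ is *analytic* if it is the projection of a Borel subset of $X\times Y$, with $Y$ Polish. Its complement is *coanalytic*. A coanalytic set is *complete* if every coanalytic subset of a Polish space is its preimage under a Borel map. Complete coanalytic sets exist in $R$, and are not analytic.

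We use the following known facts.

- **(F1)** Every analytic subset of $X$ is the projection of a $G_\delta$ subset of $X\times[0,1]$ [8, Section 14].
- **(F2)** A Borel subset of $X\times Y$ with $\sigma$-compact sections has a Borel projection on $X$ (Arsenin–Kunugui [8, 18.18]).
- **(F3)** An analytic well-founded relation on a Polish space has countable rank [8, 31.1].
- **(F4)** If $\ker A\cap r(K)=\{0\}$, then $A(K)$ is closed [15, Theorem 9.1].
- **(F5)** At most countably many supporting hyperplanes of a convex set in $R^d$ meet it in a set of dimension $d-1$.

A family of $\sigma$-compact sets $E_\omega\subset R^d$, indexed by a Polish space, is a *Borel family* if $\{(\omega,x):x\in E_\omega\}$ is Borel. By (F2), nonemptiness, the distance function and the support function of $E_\omega$ are then Borel. Likewise, sums, intersections, linear images, convex and conic hulls, closures and polars of Borel families are Borel families. Equality of two closed Borel families is a Borel condition, since it suffices to compare distances from rational points. For nonempty closed convex families the nearest point map has a Borel graph, and so is Borel. These facts are used without further mention.

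## 1. THE ASSOCIATED SETS $K_\tau$

LEMMA 1. *Let* (I) *be* CONS, *let $Mx=(Ax,(c,x))$, and let $Q=cl\,M(K)$. Then*

$$s(I)=\sup\{t:(b,t)\in M(K)\},\qquad i(II)=\sup\{t:(b,t)\in Q\}.\tag1$$

*If there is a gap, then:*

(a) *$M(K)$ is not closed, and $\ker M\cap r(K)\ne\{0\}$.*

(b) *The segment $\{b\}\times(s(I),i(II))$ lies in the relative boundary of $Q$, and the lineality space of $Q$ has dimension at most $\dim Q-2$.*

(c) *If $K$ is a cone, then $b\ne0$ and $\dim Q\ge3$.*

*Proof.* The first formula is the definition. Minimizing over $\eta$ gives

$$i(II)=\inf_y\{(b,y)+\sup_{x\in K}(c-A^Ty,x)\}.$$

The expression in braces is at least $t$ whenever $(b,t)\in Q$. Conversely, let $t$ exceed the second supremum in (1), and separate $(b,t)$ strictly from $Q$. The last coefficient of the separating functional is positive because (I) is CONS. Normalizing it to 1 gives a $y$ for which the expression is less than $t$. This proves (1), and (a) follows by (F4).

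(b) The segment lies in $Q\setminus M(K)$, and $M(K)$ contains the relative interior of $Q$. If the lineality space were larger than stated, the relative boundary would consist of at most two flats. One of them would contain the line $\{b\}\times R$, giving $i(II)=\infty$.

(c) If $b=0$, then $i(II)=0\le s(I)$. So $b\ne0$. A relative supporting hyperplane of $Q$ at a point of the segment contains the segment and the origin, and thus has dimension at least 2. Q.E.D.

LEMMA 2. *The properties* (C), (G) *and* (L) *are coanalytic.*

*Proof.* Being CONS, being SINC and, by (1), having a gap are Borel conditions on $(K,A,b,c)$. Each property states that no choice of the remaining data lies in a certain Borel set. Q.E.D.

Call $K\in\mathcal K_n$ a *column* if

- $P(K)$ is bounded, $(e,x)$ is bounded below on $K$, and $e\in r(K)$;
- $0\in\operatorname{int}K$, and each boundary point has only one supporting hyperplane.

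For a column, $r(K)=R_+e$ and $B(K)=\{z:(z,e)\ge0\}$. Put $\hat e=(e,0)$, and let $\hat P:R^{n+1}\to R^n$ delete the $n$th coordinate. By [3, Lemma 1],

$$\hat K=C(K)\cup R_+\hat e,\qquad \hat P(\hat K)=C(P(K)).\tag2$$

Thus $\hat P(\hat K)$ is closed iff $P(K)$ is closed. Moreover, by uniqueness of supporting hyperplanes,

$$\hat K^*\cap x^\perp\ \text{ is a ray or }\{0\}\text{ for every }x\in\hat K\setminus R_+\hat e.\tag3$$

LEMMA 3. *Let $K$ be a column with $P(K)$ closed. Then $K$ has* (L) *and* (G), *and $\hat K$ has* (G).

*Proof.* If $Ae\ne0$, then $A(K)$ is closed by (F4). If $Ae=0$, it is a linear image of the compact set $P(K)$. So all linear images of $K$ are closed, and (G) follows from Lemma 1(a). The set $\operatorname{range}A^T-B(K)$ is polyhedral, hence closed, which gives (L).

For a problem over $\hat K$, let $M$ be as in Lemma 1 and put $Z=\hat K\cap\ker M$. There are three cases.

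(i) $Z=\{0\}$. Lemma 1(a) excludes a gap.

(ii) $Z=R_+\hat e$. Then $M=M'\hat P$ for some $M'$, and the closed cone $\hat P(\hat K)$ meets $\ker M'$ only at $0$. By (F4), $M(\hat K)$ is closed, and there is no gap.

(iii) $Z$ contains some $x\notin R_+\hat e$. By (3), $cl(\hat K+Rx)$ is a half-space or the whole space. Its image under $M$ is $cl\,M(\hat K)$, so Lemma 1(b) excludes a gap. Q.E.D.

LEMMA 4. *Let $D\subset R^{n-1}$ be compact and convex with $0\in D$, and let $\Gamma\subset D\setminus\{0\}$ be nonempty and compact. Let $X$ be Polish and $g:X\times\Gamma\to[0,\infty]$ lower semicontinuous. Suppose that every set*

$$D_\tau=D\setminus\{z\in\Gamma:g(\tau,z)=\infty\}$$

*is convex. Then there is a Borel map $\tau\mapsto K_\tau$ into the columns such that $P(K_\tau)=D_\tau+U_{n-1}$.*

*Proof.* Extend $g$ to $X\times D$ by $g(\tau,z)=|z|/\operatorname{dist}(z,\Gamma)$ for $z\notin\Gamma$. The extension is lower semicontinuous and vanishes at $z=0$. The closed sets

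$$E_\tau=\{(z,u):z\in D,\ u\ge g(\tau,z)\}$$

form a Borel family, and $P(E_\tau)=D_\tau$.

The set $\operatorname{conv}E_\tau$ is closed. Indeed, take a convergent sequence of convex combinations $\sum_{i=0}^n\lambda_i^k(z_i^k,u_i^k)$ of points of $E_\tau$. Since $u_i^k\ge0$, we may assume $\lambda_i^k\to\lambda_i$, $z_i^k\to z_i$ and $\lambda_i^ku_i^k\to v_i\ge0$. If $\lambda_i>0$, then $(z_i,v_i/\lambda_i)\in E_\tau$. The other terms contribute a nonnegative multiple of $e$, and $E_\tau+R_+e=E_\tau$.

Put $K_\tau=\operatorname{conv}E_\tau+U_n$. Each boundary point lies in a unit ball contained in $K_\tau$, so its supporting hyperplane is unique. The other assertions are immediate. Q.E.D.

THEOREM 1. *Let $S$ be a coanalytic subset of a Polish space $X$.*

(a) *For $n\ge3$ there is a Borel map $\tau\mapsto K_\tau$ into the columns such that $cl\,P(K_\tau)=2U_{n-1}$, and $P(K_\tau)$ is closed iff $\tau\in S$.*

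(b) *For $n\ge4$ there is a Borel map $\tau\mapsto K_\tau$ into the columns such that $P(K_\tau)$ is closed if $\tau\in S$, while both $K_\tau$ and $\hat K_\tau$ admit a gap if $\tau\notin S$.*

*Proof.* By (F1), $X\setminus S$ is the projection of a $G_\delta$ set in $X\times[0,1]$. Write the complement of that set as an increasing union of closed sets $H_1,H_2,\dots$, and put

$$g_0(\tau,\theta)=\inf\{k:(\tau,\theta)\in H_k\},\qquad G_\tau=\{\theta:g_0(\tau,\theta)=\infty\}.\tag4$$

Then $g_0$ is lower semicontinuous, and $G_\tau=\varnothing$ iff $\tau\in S$. Let $\gamma(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$ for $0\le\theta\le1$.

(a) Apply Lemma 4 with $D=U_{n-1}$, $\Gamma=\gamma([0,1])$ and $g(\tau,\gamma(\theta))=g_0(\tau,\theta)$. Only extreme points are removed, so $D_\tau$ is convex. We obtain $P(K_\tau)=2U_{n-1}\setminus2\gamma(G_\tau)$.

(b) Apply Lemma 4 with

$$D=U_{n-2}\times[0,1],\qquad\Gamma=\gamma([0,1])\times[\tfrac12,1],\qquad g(\tau,(\gamma(\theta),t))=g_0(\tau,\theta).$$

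Each segment $\{\gamma(\theta)\}\times[0,1]$ is a face of $D$, and $D_\tau$ meets it in a convex set. Hence $D_\tau$ is convex. If $\tau\in S$, then $P(K_\tau)=D+U_{n-1}$ is closed.

If $\tau\notin S$, choose $\theta\in G_\tau$ and maximize $x_{n-1}$ subject to $(x_1,\dots,x_{n-2})=2\gamma(\theta)$. Here $M=P$. The point $(2\gamma(\theta),t)$ belongs to $D_\tau+U_{n-1}$ iff $0\le t<\frac12$, and to its closure iff $0\le t\le1$. By (1), $s(I)=\frac12$ and $i(II)=1$. By (2), the same values are obtained over $\hat K_\tau$ after adding the equation $x_{n+1}=1$. Q.E.D.

The parameter $\tau$ can also be moved from the set to the matrix.

THEOREM 2. *Let $n\ge4$ and $A_\tau x=(x_1+\tau x_2,\ x_3)$. A set $S\subset R$ has the form*

$$S=\{\tau:A_\tau(K)\text{ is closed}\}$$

*for some $K\in\mathcal K_n$ iff it is coanalytic. The same holds for cones in $R^{n+1}$ and the maps $\hat A_\tau(x,\xi)=(A_\tau x,\xi)$.*

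*Proof.* Only if: Lemma 2.

If: Take $g_0$ as in (4), with $X=R$. In $D=U_{n-1}$ consider the points

$$\gamma(\tau,\theta)=\Big(\frac{\cos\theta}{\sqrt{1+\tau^2}},\ \frac{\tau\cos\theta}{\sqrt{1+\tau^2}},\ \sin\theta,\ 0,\dots,0\Big),\qquad\tau\in R,\quad0\le\theta\le1.$$

They form a relatively open subset of their closure $\Gamma$, homeomorphic to $R\times[0,1]$. Put $g(\gamma(\tau,\theta))=g_0(\tau,\theta)$, and $g=0$ on the rest of $\Gamma$. Lemma 4, with a one-point parameter space, gives a column $K$ for which $P(K)$ is $2U_{n-1}$ without the points $2\gamma(\tau,\theta)$, $\theta\in G_\tau$.

Regard $A_\tau$ as a map on $R^{n-1}$. It sends $2U_{n-1}$ onto an ellipse, and the interior of the ball onto the interior of the ellipse. Each boundary point of the ellipse has exactly one preimage in the ball. These preimages form the circle of radius 2 in the row space of $A_\tau$. The removed points on this circle are precisely the $2\gamma(\tau,\theta)$ with $\theta\in G_\tau$. Hence $A_\tau(K)$ is closed iff $\tau\in S$.

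Finally, $\hat A_\tau(\hat K)=C(A_\tau(K))$ by (2), and this is closed iff the bounded set $A_\tau(K)$ is closed. Q.E.D.

## 2. THE LOW DIMENSIONS

LEMMA 5. *Let $Q\subset R^d$ be a nonempty polyhedron. The points $\pi_Q(q)$, with $q$ rational, include a dense subset of each nonempty face. A convex subset of $Q$ containing all these points equals $Q$.*

*Proof.* Let $F$ be a face with normal cone $N$. The set $\operatorname{ri}F+\operatorname{ri}N$ is open, and $\pi_Q$ maps it continuously onto $\operatorname{ri}F$. This gives the first assertion. A convex set containing a dense subset of $F$ contains $\operatorname{ri}F$, and these relative interiors cover $Q$. Q.E.D.

LEMMA 6. *Let $K\in\mathcal K_n$. For all but countably many lines $Rx$ with $0\ne x\in r(K)$, the set $cl\,A(K)$ contains a line whenever $\ker A=Rx$.*

*Proof.* The recession cone of $cl\,A(K)$ contains $A(T)$, where $T=cl(r(K)+Rx)$. If $A(T)$ contains no line, then $T^*=r(K)^*\cap x^\perp$ has dimension $n-1$. Apply (F5) to $r(K)^*$. Q.E.D.

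The countably many lines omitted in Lemma 6 will be called *exceptional*.

LEMMA 7.

(a) (C) *is Borel in $(K,A)$ for $n\le2$, and for cones when $n\le3$.*

(b) *For each fixed $K$,* (C) *is Borel in $A$ for $n\le3$, and for cones when $n\le4$.*

(c) (L) *is Borel for $n\le2$, and for cones in every dimension.*

(d) (G) *is Borel for $n\le3$.*

*Proof.* Put $Q=cl\,A(K)$, and consider the Borel condition

$$\pi_Q(q)\in A(K)\quad\text{for all rational }q.\tag5$$

It follows from (C). By Lemma 5, it implies (C) when $Q$ is polyhedral.

(a) Either $A$ is injective and (C) holds, or $Q$ is an interval or a cone of dimension at most 2. So (C) is equivalent to (5).

(b) If $\operatorname{rank}A\le n-2$, then $Q$ is polyhedral as before. If $\ker A\cap r(K)=\{0\}$, then (C) holds. Otherwise $\ker A$ is a line spanned by a vector of $r(K)$. Unless this line is exceptional, $Q$ is the sum of a line and an interval, or of a line and a planar cone, and is polyhedral. Thus (C) agrees with (5) except for countably many kernels. Since (C) depends only on the kernel, it is Borel.

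(c) Let $n\le2$. We claim that (L) holds iff every $z\in r(K)^*$ attains its infimum on $K$. If (L) holds, the choice $A=0$ shows that $B(K)$ is closed, so $B(K)=r(K)^*$. The choice $A=z^T$ then gives attainment. Conversely, attainment makes $B(K)$ a polyhedral cone and makes all images of rank one closed, which gives (L).

Attainment is automatic for $z\in\operatorname{int}r(K)^*$. The boundary of $r(K)^*$ consists of at most two rays. By Lemma 5 it therefore suffices to test $z=\pi_{r(K)^*}(q)$ for rational $q$, a Borel condition.

A cone all of whose linear images are closed is polyhedral [10, 13], so for cones (L) is equivalent to polyhedrality. By Lemma 5, a cone $K$ is polyhedral iff it is generated by finitely many of the points $\pi_K(q)$ with $q$ rational. This is a countable union of Borel conditions.

(d) By Lemma 1, a gap requires $2\le\dim Q\le\operatorname{rank}M\le n-1$, where now $Q=cl\,M(K)$. So we may take $n=3$. Then $\operatorname{rank}M=2$, $\operatorname{rank}A=1$, and $Q$ contains no line. Elementary row operations reduce the data to $A=y^T$, with $y$ and $c$ orthonormal.

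For given $K$, only countably many such triples $(y,b,c)$ give a gap. Indeed, $\ker M$ is exceptional. Once $\ker M$ is fixed, $(y,b)$ describes a line containing a boundary segment of the closed projection of $K$ on $(\ker M)^\perp$. There are countably many such lines by (F5), and $c$ is then determined up to sign. Now apply (F2). Q.E.D.

By Lemma 1(a) and (c), cones in $R^n$ admit no gap when $n\le3$; cf. [18, 19]. In $R^4$ the preceding countability argument is not available, and we use compactness instead.

Let $K\subset R^4$ be a closed convex cone. For $x\in K$ and $y\in K^*$ put

$$T_x=cl(K+Rx),\qquad F_y=K\cap y^\perp.$$

Let $Z_k$ be the set of orthogonal pairs of unit vectors $(x,y)\in K\times K^*$ for which there exist

$$p\in F_y,\qquad a\in K^*\cap x^\perp,\qquad |p|,|a|\le1,\qquad(p,a)\ge1/k.\tag6$$

Each $Z_k$ is compact. Let $W(K)$ consist of the pairs in $\bigcup_kZ_k$ with

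$$cl(F_y+Rx)\ne T_x\cap y^\perp.\tag7$$

The left side of (7) is always contained in the right side. Taking dual cones shows that (7), like (6), is unchanged when $(K,x)$ and $(K^*,y)$ are interchanged.

THEOREM 3. *A closed convex cone $K\subset R^4$ admits a gap iff $W(K)\ne\varnothing$. The set $W(K)$ is $\sigma$-compact. Consequently* (G) *is Borel for cones in $R^4$.*

*Proof.* (i) *A pair in $W(K)$ yields a gap.* Take $p,a$ as in (6), and $d\in T_x\cap y^\perp$ outside $cl(F_y+Rx)$. Rescale $p$ so that $w=d-p$ satisfies $(a,w)<0$. Choose $A$ with kernel $\operatorname{span}\{x,w\}$, choose $c$ with $(c,x)=0$ and $(c,w)=1$, and put $b=Ap$. By (1),

$$s(I)-(c,p)=\sup\{t:p+tw\in F_y+Rx\}<1,$$

$$1\le i(II)-(c,p)=\sup\{t:p+tw\in T_x\}<\infty.$$

The last supremum is finite because $a\in T_x^*$.

(ii) *A gap yields a pair in $W(K)$.* By Lemma 1, $\dim Q=3$, $b\ne0$, and $\ker M=Rx$ for a unit vector $x\in K$. Thus $Q=M(T_x)$. The plane $H$ spanned by $\{b\}\times R$ supports $Q$ within the range of $M$. So $M^{-1}(H)=y^\perp$ for a unit vector $y\in K^*\cap x^\perp$.

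Let $p$ be feasible for (I); then $p\in F_y$. If $-p\in T_x$, then $Q$ contains $2(b,i(II))-Mp$, contradicting (1). Hence $(p,a)>0$ for some $a\in T_x^*=K^*\cap x^\perp$, and $(x,y)$ lies in some $Z_k$.

Points of $H$ near $(b,i(II))$ are positive multiples of points $(b,t)$ with $t>s(I)$, so they are not in $M(K)$. Therefore $(b,i(II))$ lies in $M(T_x\cap y^\perp)$ but not in $cl\,M(F_y)$. This proves (7).

(iii) *For fixed $x$, only countably many $y$ have $(x,y)\in W(K)$, and symmetrically.* The cone $T_x\cap y^\perp$ contains $Rx$ and $p$, but not $-p$. If it had dimension 2, it would equal $Rx+R_+p$, contradicting (7). So it has dimension 3, and (F5) applies to $T_x$.

(iv) *Let $N_k$ be the set of limits $(x,y)$ of sequences $(x_j,y_j)\in Z_k$ with $x_j\ne x$ and $y_j\ne y$. Then $N_k\subset W(K)$.* Choose $p_j,a_j$ as in (6). Passing to a subsequence, assume

$$p_j\to p,\qquad a_j\to a,\qquad\frac{x_j-x}{|x_j-x|}\to d,\qquad\frac{y_j-y}{|y_j-y|}\to\delta.$$

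Then $p,a$ satisfy (6) for $(x,y)$, and $d\in T_x\cap x^\perp$. In particular $(d,y)\ge0$ and $(d,a)\ge0$. On the other hand,

$$(x_j-x,y_j)=-(x,y_j)\le0,\qquad(x_j-x,a_j)=-(x,a_j)\le0.$$

Hence $d$ is orthogonal to $y$ and $a$. Symmetrically, $\delta\in cl(K^*+Ry)$ is orthogonal to $y$, $x$ and $p$.

The orthonormal vectors $x,d$ are orthogonal to $a$, while $p$ is not. So $x,d,p$ form a basis of $y^\perp$. Since $0\ne\delta\in y^\perp$, it follows that $(d,\delta)\ne0$. Also

$$(x_j-x,\ y_j-y)=-(x_j,y)-(x,y_j)\le0,$$

whence $(d,\delta)<0$. But $\delta$ is nonnegative on $F_y+Rx$. Thus $d$ belongs to the right side of (7) and not to the left side.

(v) A pair $(x,y)\in Z_k\setminus N_k$ has an open neighborhood in $Z_k$ all of whose members have first entry $x$ or second entry $y$. This neighborhood is disjoint from $N_k$, and by (iii) it meets $W(K)$ in a countable set. Hence $N_k$ is compact and $(W(K)\cap Z_k)\setminus N_k$ is countable. So $W(K)$ is $\sigma$-compact.

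Conditions (6) and (7) are Borel in $(K,x,y)$. By (F2), the condition $W(K)\ne\varnothing$ is Borel. Q.E.D.

## 3. THE COMPLEXITY OF THE DUALITY PROPERTIES

THEOREM 4. *Each property in Table A is complete coanalytic, and hence not analytic, in every dimension $n$ greater than or equal to the entry shown. It is Borel in every smaller dimension. In the last row, the first assertion holds for some $K$ and the second for every $K$.*

TABLE A

| Property | Closed convex sets | Closed convex cones |
|---|:---:|:---:|
| (L), as a property of $K$ | 3 | Borel for all $n$ |
| (G), as a property of $K$ | 4 | 5 |
| (C), as a property of $(K,A)$ | 3 | 4 |
| (C), as a property of $A$, with $K$ fixed | 4 | 5 |

*Proof.* The properties are coanalytic by Lemma 2. The Borel assertions are Lemma 7 and Theorem 3, together with the absence of gaps for cones when $n\le3$.

Let $S$ be coanalytic. For the family of Theorem 1(a), Lemma 3 and (2) show that each of the following is equivalent to $\tau\in S$:

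- $K_\tau$ has (L);
- $(K_\tau,P)$ has (C);
- $(\hat K_\tau,\hat P)$ has (C).

For the family of Theorem 1(b), Lemma 3 shows that $K_\tau$ has (G) iff $\tau\in S$, and likewise for $\hat K_\tau$. The last row follows from Theorem 2, with $S$ complete. Q.E.D.

An exact criterion for (C) is obtained by admitting transfinitely many steps. Put $Y_k=A(K\cap kU_n)$, and define

$$Q_0=cl\,A(K),\qquad Q_{\alpha+1}=\bigcap_{k\ge1}cl(Q_\alpha\setminus Y_k),\qquad Q_\lambda=\bigcap_{\alpha<\lambda}Q_\alpha\quad(\lambda\text{ a limit}).$$

Thus a right-hand side is discarded once all nearby surviving right-hand sides have solutions of uniformly bounded norm.

THEOREM 5. *Fix $m$ and $n$.*

(a) *$A(K)$ is closed iff $Q_\alpha=\varnothing$ for some countable ordinal $\alpha$.*

(b) *For each countable $\alpha$, the condition $Q_\alpha=\varnothing$ is Borel in $(K,A)$.*

(c) *If $\mathcal A$ is an analytic class of pairs having* (C), *there is a single countable $\alpha$ such that $Q_\alpha=\varnothing$ throughout $\mathcal A$.*

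*Proof.* A point of $Q_0\setminus A(K)$ belongs to every $Q_\alpha$, which gives the "if" part of (a). The "only if" part is (c) for a single pair. The sets $Q_\alpha\setminus Y_k$ are $\sigma$-compact, so by induction each $Q_\alpha$ is a Borel family. This gives (b).

For (c), associate with $(K,A)$ the tree of finite sequences $(V_1,\dots,V_j)$ of rational open balls such that

$$cl\,V_i\subset V_{i-1},\qquad\operatorname{diam}V_i\le1/i,\qquad V_i\cap Q_0\ne\varnothing,\qquad V_i\cap Y_i=\varnothing,$$

where $V_0=R^m$. An infinite branch would shrink to a point of $Q_0\setminus A(K)$. So the tree is well founded for pairs in $\mathcal A$. Membership of a given sequence in the tree is Borel in $(K,A)$. Hence the disjoint union of these trees over $\mathcal A$ is an analytic well-founded relation. By (F3), all their ranks are less than one countable ordinal $\alpha$.

We claim that a node whose last ball $V_j$ meets $Q_\beta$ has rank at least $\beta$. This is clear for $\beta=0$, and passes to limit ordinals. If $V_j$ meets $Q_{\beta+1}$, it contains a point of $Q_\beta\setminus Y_{j+1}$. A small rational ball containing that point extends the node, and by induction the extension has rank at least $\beta$. This proves the claim. Applied to the empty node, it gives $Q_\alpha=\varnothing$. Q.E.D.

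*Remark* 1. The condition $Q_1=\varnothing$ says that bounded sets of right-hand sides in $cl\,A(K)$ have uniformly bounded solutions. It holds under the hypothesis of (F4). For a related separation of closedness from linear regularity, see [2]. By Theorems 2 and 5(b), there is one set $K\subset R^4$ for which no countable stage suffices for all the matrices $A_\tau$ with closed image.

*Remark* 2. A closed convex cone $N$ is *nice* if $N^*+F^\perp$ is closed for every face $F$ of $N$. Necessary conditions and sufficient conditions for this are given in [17]. *In every dimension at least 4, the nice cones do not form an analytic class.*

*Proof.* Take $N=\hat K_\tau^*$, with $K_\tau$ from Theorem 1(a). The sum $N^*+F^\perp$ is closed if $F$ is $\{0\}$, a ray, or $N$. Any other face lies in $N\cap x^\perp$ for some nonzero $x\in\hat K_\tau$. By (3) it lies in $N\cap\hat e^\perp$, which by (2) is a circular cone spanning $\hat e^\perp$. The proper nonzero faces of a circular cone are rays, so only $F=N\cap\hat e^\perp$ remains. For this face, $N^*+F^\perp=\hat K_\tau+R\hat e$ is closed iff $\tau\in S$. Q.E.D.

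## 4. APPLICATIONS

### *Convex programming*

Consider, for a compact set $K\in\mathcal K_3$, the problem

$$\text{(CP)}\qquad\sup\,(c,x)\quad\text{s.t.}\quad x_3=0,\quad x\in K.$$

A *Lagrange multiplier* is a number $y$ such that $\max_{x\in K}\{(c,x)-yx_3\}$ equals the value of (CP). A constraint qualification is a condition on $K$ which ensures that a multiplier exists for every $c$.

COROLLARY 1. *No analytic constraint qualification for* (CP) *is necessary and sufficient. This remains true among the sets $K$ whose feasible set is one fixed disk.*

*Proof.* Take $K_\tau\subset R^3$ from Theorem 1(a), with $S$ complete, and put $K=(K_\tau)^*_{-1}$. This set is compact, and its section by $x_3=0$ is the disk of radius $\frac12$. So (CP) has value $|Pc|/2$.

Write $\|a\|_{K_\tau}=\inf\{\nu>0:a\in\nu K_\tau\}$. By polarity,

$$\max_{x\in K}\{(c,x)-yx_3\}=\|ye-c\|_{K_\tau}.$$

Since $cl\,P(K_\tau)=2U_2$, we have

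$$\inf_y\|ye-c\|_{K_\tau}=|Pc|/2.\tag8$$

The infimum is attained iff $Pc=0$ or $-2Pc/|Pc|\in P(K_\tau)$. It is therefore attained for every $c$ iff $\tau\in S$. Q.E.D.

### *Approximation problems*

For the norms considered in [3, Section 4], best approximations from a subspace always exist. The situation changes for gauges of unbounded sets.

COROLLARY 2. *Consider the sets $K\in\mathcal K_3$ with $0\in\operatorname{int}K$ for which $\inf_y\|ye-c\|_K$ is attained for every $c$. They do not form an analytic class.*

*Proof.* This is the statement following (8). Q.E.D.

### *Moment problems*

The theory of [3] was applied in [6] to moment problems for general systems of functions. The second part of the next result concerns Farkas' lemma for the countable system $(p(t),x)\ge0$, $t\in Z^k$, in three unknowns. Its input is finite.

COROLLARY 3.

(a) *The maps $u\in C^\infty([0,1],R^3)$ whose moment cone $\{\int u\,d\mu:\mu\text{ finite},\ \mu\ge0\}$ is closed do not form an analytic class.*

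(b) *Given a polynomial map $p:Z^k\to Z^3$ with integer coefficients, with $k$ part of the input, it is $\Pi^1_1$-hard to decide whether the convex cone generated by $p(Z^k)$ is closed. In particular, this property is not definable in first-order arithmetic.*

*Proof.* Put $v(r)=(1,r,r^2)$. For a bounded set $E\subset R$, let $\Lambda(E)$ be the convex cone generated by $v(E)$. It is closed if $E$ is closed. If $r_0\in cl\,E\setminus E$, then $v(r_0)\in cl\,\Lambda(E)\setminus\Lambda(E)$. Indeed, the linear functional with values $(r-r_0)^2$ at $v(r)$ is positive on the generators and vanishes at $v(r_0)$.

Let $T$ be a nonempty tree of finite sequences of positive integers. Put

$$\rho(\sigma)=\sum_j3^{-(\sigma_1+\dots+\sigma_j)}.$$

Identifying a finite or infinite sequence with its set of partial sums makes $\rho$ a homeomorphism of $2^N$ onto a Cantor set. The closure of $\rho(T)$ then consists of $\rho(T)$ and the images of the infinite branches. So $\rho(T)$ is closed iff $T$ is well founded. The well-founded trees form a complete coanalytic set [8], and well-foundedness of computable trees is $\Pi^1_1$-hard [16, Chapter 16].

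(a) Choose nonzero smooth functions $\psi_\sigma\ge0$ with disjoint supports, so small that $\sum_\sigma\psi_\sigma$ converges absolutely in every $C^j$ norm. Then

$$u_T=\sum_{\sigma\in T}\psi_\sigma\,v(\rho(\sigma))$$

depends continuously on $T$. Its moment cone lies between $\Lambda(\rho(T))$ and the closure of this cone. The functional above shows that it omits $v(r_0)$ for $r_0\in cl\,\rho(T)\setminus\rho(T)$. Hence it is closed iff $T$ is well founded.

(b) Let $T$ be computable, and put $E=\rho(T)\cup\{-1,2\}$. The integer vectors that are positive multiples of points of $v(E)$ form a recursively enumerable set. By the Davis–Putnam–Robinson–Matiyasevich theorem [4], we can compute an integer polynomial $f$ such that $w\in Z^3$ is in this set iff $f(w,t)=0$ for some integer vector $t$.

Let $v_0=v(-1)+v(0)+v(2)$, and fix an integer $L\ge1$ with $v_0+L^{-1}U_3\subset\Lambda(\{-1,0,2\})$. Put

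$$p(w,t)=w+L(1+|w|^2)f(w,t)^2\,v_0.$$

The zeros of $f$ give exactly the chosen generators of $\Lambda(E)$. All other values of $p$ lie in $\Lambda(\{-1,0,2\})$, which is contained in $\Lambda(E)$ because $0=\rho(\varnothing)\in E$. So the values of $p$ generate $\Lambda(E)$, and this cone is closed iff $T$ is well founded. Q.E.D.

## REFERENCES

1. A. AUSLENDER, Closedness criteria for the image of a closed set by a linear operator, *Numer. Funct. Anal. Optim.* **17** (1996), 503–515.
2. H. H. BAUSCHKE, J. M. BORWEIN, AND P. TSENG, Bounded linear regularity, strong CHIP, and CHIP are distinct properties, *J. Convex Anal.* **7** (2000), 395–412.
3. A. BEN-ISRAEL, A. CHARNES, AND K. O. KORTANEK, Asymptotic duality over closed convex sets, *J. Math. Anal. Appl.* **35** (1971), 677–691.
4. M. DAVIS, Hilbert's tenth problem is unsolvable, *Amer. Math. Monthly* **80** (1973), 233–269.
5. D. GALE, V. KLEE, AND R. T. ROCKAFELLAR, Convex functions on convex polytopes, *Proc. Amer. Math. Soc.* **19** (1968), 867–873.
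6. S.-Å. GUSTAFSON, K. O. KORTANEK, AND W. ROM, Non-Čebyševian moment problems, *SIAM J. Numer. Anal.* **7** (1970), 335–342.
7. R. KAUFMAN, Topics on analytic sets, *Fund. Math.* **139** (1991), 215–229.
8. A. S. KECHRIS, "Classical Descriptive Set Theory," Springer-Verlag, New York, 1995.
9. A. S. KECHRIS AND A. LOUVEAU, "Descriptive Set Theory and the Structure of Sets of Uniqueness," Cambridge Univ. Press, Cambridge, 1987.
10. V. KLEE, Some characterizations of convex polyhedra, *Acta Math.* **102** (1959), 79–107.
11. M. LIU AND G. PATAKI, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, *Math. Program.* **167** (2018), 435–480.
12. B. F. LOURENÇO, A weak constraint qualification for conic programs and a problem on duality gap, arXiv:1504.05630, 2015.
13. H. MIRKIL, New characterizations of polyhedral cones, *Canad. J. Math.* **9** (1957), 1–4.
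14. G. PATAKI, On the closedness of the linear image of a closed convex cone, *Math. Oper. Res.* **32** (2007), 395–412.
15. R. T. ROCKAFELLAR, "Convex Analysis," Princeton Univ. Press, Princeton, N.J., 1970.
16. H. ROGERS, JR., "Theory of Recursive Functions and Effective Computability," McGraw-Hill, New York, 1967.
17. V. ROSHCHINA AND L. TUNÇEL, Facially dual complete (nice) cones and lexicographic tangents, *SIAM J. Optim.* **29** (2019), 2363–2387.
18. A. SHAPIRO AND A. NEMIROVSKI, "Duality of Linear Conic Problems," Tech. Rep., Georgia Institute of Technology, 2003.
19. C. ZĂLINESCU, On duality gap in linear conic problems, *Optim. Lett.* **6** (2012), 393–402.
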